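\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\Gap}{\textsc{Gap}}
\newcommand{\val}{\operatorname{val}}

\title{The Approximation Threshold of Two-Player\\
Lipschitz Penalty Games is $3/4$ under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a penalty game, each player receives a payoff in $[0,1]$ from a strategic
form game and pays a penalty, not necessarily convex, that depends on her own
mixed strategy. For two players whose penalties have a fixed Lipschitz constant
$\lambda$ in an $L_p$ norm with $p \ge 2$, Deligkas, Fearnley and Spirakis gave
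a quasi-polynomial time algorithm that finds an $\eps$-equilibrium or reports
that no exact equilibrium exists. We show that the running time can be made
polynomial for every constant $\eps > 3/4$. We also show that, under the
Exponential Time Hypothesis (ETH), the constant $3/4$ is optimal for every
$\lambda \ge 6$: for each $\eps < 3/4$, it takes $n^{\widetilde\Omega(\log n)}$
time even to distinguish games with an exact equilibrium from games with no
$\eps$-equilibrium. Under ETH, the threshold of this distinguishing problem is
exactly $\lambda$ when $\lambda \le 1/2$, and it is an explicit four-piece
function of the range of the penalties when $\lambda \ge 6$. Finally, every
constant $\eps > 0$ is attainable in polynomial time if the underlying
two-player game is constant-sum, while with three players every $\eps < 1$ is
hard under ETH once $\lambda$ is a large enough constant.
\end{abstract}

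\section{Introduction}

Finding a Nash equilibrium of a bimatrix game is
$\mathtt{PPAD}$-complete~\cite{CDT,DGP}. It is therefore natural to ask for an
$\eps$-equilibrium, in which no player can gain more than $\eps$ by deviating.
With payoffs in $[0,1]$, Lipton, Markakis and Mehta~\cite{LMM} showed that any
constant $\eps$ can be achieved in quasi-polynomial time. The best constant
that can be achieved in polynomial time is not known. Recent algorithms get
below $1/3$~\cite{LL}, while Rubinstein~\cite{Rub} ruled out some small
constant, assuming an exponential time hypothesis for $\mathtt{PPAD}$. See
Golowich~\cite{Gol} for recent work on the fine-grained complexity of the
problem.

Deligkas, Fearnley and Spirakis~\cite{DFS} took this question beyond linear
utilities. In their \emph{penalty games}, two players play a bimatrix game, and
each is charged a penalty that is a function of her own mixed strategy. The
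model contains the biased games of Caragiannis, Kurokawa and
Procaccia~\cite{CKP}. Since the penalties need not be convex, an equilibrium
may fail to exist. The task studied in~\cite{DFS} is thus to \emph{find an
$\eps$-equilibrium or report correctly that there is no exact equilibrium}.
They solve it in quasi-polynomial time whenever the penalties have a constant
Lipschitz bound in an $L_p$ norm with $p \ge 2$. They also give polynomial-time
algorithms with guarantees of $2/3$ and $5/7$ for particular convex penalties.
They close by asking for the complexity of penalty games, and whether the
problem becomes easy when the bimatrix game is zero-sum.

In this paper we locate the point at which their quasi-polynomial running time
becomes necessary, assuming the standard Exponential Time Hypothesis (ETH) for
3SAT. To our knowledge, the only earlier lower bound for this task at constant
$\eps$ is the one inherited from bimatrix games~\cite{Rub}. It has an
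unspecified small constant, it rests on a stronger hypothesis, and it says
nothing about deciding existence. Fiat and Papadimitriou~\cite{FP} and
Mavronicolas and Monien~\cite{MM} proved that existence is NP-hard to decide
for risk-sensitive players, but those results concern exact equilibria.

The work closest to ours in technique is on equilibria of bimatrix games that
must meet a side constraint. Hazan and Krauthgamer~\cite{HK} reduced planted
clique to finding an approximate equilibrium of near-optimal welfare. Austrin,
Braverman and Chlamt\'a\v{c}~\cite{ABC} showed that this hardness holds for all
$\eps < 1/2$ and stops at $1/2$. Braverman, Ko and Weinstein~\cite{BKW}
obtained hardness for a small constant under ETH, using the free games of
Aaronson, Impagliazzo and Moshkovitz~\cite{AIM}. Deligkas, Fearnley and
Savani~\cite{DFSav} extended this approach to errors up to $1/8$ and to other
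constraints. Our problem has no side constraint, so our reductions must
eliminate \emph{all} approximate equilibria.

\subsection{Our contribution}

We write $\eps$-\Search{} for the task of~\cite{DFS}. We write $\eps$-\Gap{}
for the easier task of distinguishing games that have an exact equilibrium from
games that have no $\eps$-equilibrium. Throughout, the payoffs of the
underlying game lie in $[0,1]$, the Lipschitz constant $\lambda$ and the error
$\eps$ are constants, and the norm is any $L_p$ with $2 \le p \le \infty$. A
problem has \emph{threshold} $\eps^*$ under ETH if it can be solved in
polynomial time for every $\eps > \eps^*$, and needs
$n^{\widetilde\Omega(\log n)}$ time under ETH for every $0 < \eps < \eps^*$.

\paragraph{Two-player games.}
Our main result is that, for every $\lambda \ge 6$, both \Search{} and \Gap{}
have threshold $3/4$ under ETH (Theorem~\ref{thm:main}). So, for these
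$\lambda$ and every $\eps < 3/4$, the exponent $O(\log n)$ of the algorithm
of~\cite{DFS} is optimal up to a power of $\log\log n$, unless ETH fails. In
particular, the guarantees of $2/3$ and $5/7$ then do not extend to general
Lipschitz penalties. The hard penalties are concave and piecewise linear: they
charge a flat fee, which is waived near certain pure strategies.

The constant arises as follows. Our algorithm adapts a method of Daskalakis,
Mehta and Papadimitriou~\cite{DMP}. It guesses a constant-size sample from each
equilibrium strategy, uses linear programming to find a strategy that does well
against the opponent's sample, and mixes the sample and this strategy with
weights $\theta$ and $1-\theta$. The opponent can exploit the sample, which
costs up to $\theta$. The two linear programming solutions may do badly against
each other, which costs up to $(1-\theta)^2$. The minimum of
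$\theta + (1-\theta)^2$ is $3/4$. The lower bound shows that these two losses
cannot be avoided.

\paragraph{Weak penalties.}
The fee in the hard games is close to $1$, so we next consider weaker
penalties. Suppose that $\lambda \ge 6$ and that the values of each penalty lie
in an interval of length $\rho$. Theorem~\ref{thm:main} shows that, under ETH,
the threshold of \Gap{} is
\begin{equation}
\label{eq:tau}
\tau(\rho) =
\begin{cases}
\rho & \text{if } 0 < \rho \le \frac{\sqrt5-1}{2},\\[1mm]
\frac{3-\sqrt5}{2}\,(1+\rho)
  & \text{if } \frac{\sqrt5-1}{2} \le \rho \le \frac{\sqrt5+1}{4},\\[1mm]
1-\frac{1}{4\rho} & \text{if } \frac{\sqrt5+1}{4} \le \rho \le 1,\\[1mm]
\frac34 & \text{if } \rho \ge 1.
\end{cases}
\end{equation}
On the last three pieces this is also the threshold of \Search. If instead the
Lipschitz constant satisfies $0 < \lambda \le 1/2$, then the threshold of
\Gap{} under ETH is exactly $\lambda$ (Theorem~\ref{thm:small}). Here a
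$\lambda$-equilibrium always exists, and the problem is hard at every smaller
error.

\paragraph{Constant-sum games and three-player games.}
If the underlying bimatrix game is constant-sum, then $\eps$-\Search{} can be
solved in polynomial time for all constants $\lambda$ and $\eps > 0$
(Theorem~\ref{thm:zerosum}). This answers the zero-sum question of~\cite{DFS}
for approximate equilibria and Lipschitz penalties. With three players, no
non-trivial guarantee holds for all $\lambda$. A player who simply minimises
her penalty has regret at most $1$, and under ETH every $\eps < 1$ is hard for
some $\lambda = O(1/(1-\eps))$ (Theorem~\ref{thm:three}).

\section{Preliminaries}
\label{sec:pre}

Let $[n] = \{1,\ldots,n\}$, and let $\Delta^n$ be the set of probability
distributions on $[n]$. A strategy in $\Delta^n$ is \emph{$K$-uniform} if all
of its entries are multiples of $1/K$. There are at most $n^K$ such strategies.

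\paragraph{Penalty games.}
A two-player penalty game consists of matrices $R, C \in [0,1]^{n\times n}$ and
penalties $f_r, f_c : \Delta^n \to \mathbb{R}$. The \emph{utilities} of the row
and column players are
\[
T_r(x,y) = x^TRy - f_r(x), \qquad T_c(x,y) = x^TCy - f_c(y).
\]
We reserve the word \emph{payoff} for the bilinear terms. The best response
values are
\[
B_r(y) = \max_x T_r(x,y), \qquad B_c(x) = \max_y T_c(x,y).
\]
Both are maxima of affine functions, so they are convex even if the penalties
are not. The \emph{regrets} at $(x,y)$ are $\reg_r = B_r(y) - T_r(x,y)$ and
$\reg_c = B_c(x) - T_c(x,y)$. A profile is an \emph{$\eps$-equilibrium} if both
regrets are at most $\eps$, and an \emph{exact equilibrium} if both are zero.

\paragraph{Lipschitz constant and range.}
Fix $p \in [2,\infty]$. The class $\calp(\lambda,\rho)$ contains the games in
which each penalty $f$ satisfies
\[
|f(x) - f(x')| \le \lambda\|x-x'\|_p
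\quad\text{and}\quad |f(x)-f(x')| \le \rho
\qquad\text{for all } x,x' \in \Delta^n .
\]
We allow $\rho = \infty$, and write $\calp(\lambda) = \calp(\lambda,\infty)$.
This is the class studied in~\cite{DFS}. We prove upper bounds for $p = 2$ and
lower bounds for $p = \infty$. Since
$\|\cdot\|_\infty \le \|\cdot\|_p \le \|\cdot\|_2$, all of them hold for every
$p \in [2,\infty]$.

\paragraph{Computational problems.}
An algorithm for $\eps$-\Search{} must output an $\eps$-equilibrium, or state
correctly that the game has no exact equilibrium. An algorithm for
$\eps$-\Gap{} must accept if there is an exact equilibrium, and reject if there
is no $\eps$-equilibrium. An algorithm for \Search{} solves \Gap: accept if and
only if it outputs a profile. The matrices are rational, and our algorithms
assume that the penalties can be evaluated at rational points in polynomial
time. In our lower bounds, each penalty is given explicitly as the minimum of
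at most $n+1$ affine functions.

ETH states that 3SAT formulas of size $N$ cannot be decided in deterministic
time $2^{o(N)}$~\cite{IPZ}. We call a problem \emph{ETH-hard} if there is a
constant $c$ such that, under ETH, no deterministic algorithm solves it in time
$n^{O(\log n/(\log\log n)^c)}$. The constant $c$ may depend on $\eps$,
$\lambda$ and $\rho$. This is the meaning of $n^{\widetilde\Omega(\log n)}$
above.

\paragraph{Existence.}
A standard convexification argument shows that $\eps$-\Gap{} is trivial when
$\eps \ge \min\{\lambda,\rho\}$.

\begin{lemma}
\label{lem:exist}
Every game in $\calp(\lambda,\rho)$ has a $\min\{\lambda,\rho\}$-equilibrium.
\end{lemma}
\begin{proof}
Regard $\Delta^n$ as a set of pure actions. By Glicksberg's
theorem~\cite{Gli}, a game with compact metric action sets and continuous
utilities has a mixed equilibrium. Let it be given by independent random
vectors $X, Y \in \Delta^n$, with means $x$ and $y$. The equilibrium condition
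says that $B_r(y) = x^TRy - \mathbb{E}f_r(X)$. So the row player's regret at
$(x,y)$ is $f_r(x) - \mathbb{E}f_r(X)$. This is at most $\rho$. It is also at
most $\lambda\,\mathbb{E}\|X-x\|_2 \le \lambda$, because
$\mathbb{E}\|X-x\|_2^2 \le \mathbb{E}\|X\|_2^2 \le 1$. The same holds for the
column player.
\end{proof}

\paragraph{The threshold function.}
Let $\theta_0 = (3-\sqrt5)/2$, so that $(1-\theta_0)^2 = \theta_0$, and let
$\rho_0 = (\sqrt5+1)/4$. Define
\[
g(\rho) =
\begin{cases}
\theta_0(1+\rho) & \text{if } 0 \le \rho \le \rho_0,\\
1 - 1/(4\rho) & \text{if } \rho_0 \le \rho \le 1,\\
3/4 & \text{if } \rho \ge 1.
\end{cases}
\]
This function is continuous and non-decreasing, and the function
in~\eqref{eq:tau} is $\tau(\rho) = \min\{\rho, g(\rho)\}$. Part~(a) of the next
lemma is used in the algorithm, and part~(b) in the lower bound.

\begin{lemma}
\label{lem:g}
Let $\rho \in [0,1]$.
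\begin{enumerate}
\item[(a)] There is a $\theta^* \in [\theta_0, 1/2]$ with
$\theta^* + \rho(1-\theta^*)^2 = g(\rho)$.
\item[(b)] There are $u, w \in [\rho,1]$ with $u + w = 1+\rho$ such that
$w\theta + u(1-\theta)^2 \ge g(\rho)$ for all $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\rho \ge \rho_0$, take $\theta^* = 1 - 1/(2\rho)$, $u = \rho$ and $w = 1$.
Otherwise take $\theta^* = \theta_0$, $u = (1+\rho)/\sqrt5$ and
$w = (\sqrt5-1)u$. In the second case $u \le w \le 1$ because
$\rho \le \rho_0$, and then $u, w \ge \rho$ because $u + w = 1+\rho$. In both
cases $w = 2u(1-\theta^*)$, so the parabola $w\theta + u(1-\theta)^2$ is
minimised at $\theta^*$. Substituting $\theta^*$ into it, and into the
expression in~(a), gives $g(\rho)$.
\end{proof}

\section{A polynomial-time algorithm for errors above $3/4$}
\label{sec:alg}

In this section we solve $\eps$-\Search{} on $\calp(\lambda,\rho)$ for every
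$\eps > g(\rho)$. The scheme of sampling, solving linear programs and mixing
comes from the $(3-\sqrt5)/2$-approximation for bimatrix games in~\cite{DMP}.
To cope with non-convex penalties, we solve the linear programs inside small
polytopes on which the penalties are nearly constant.

Fix a perfect square $K$ and let $\sigma = 2/\sqrt K$. A \emph{cell} is a
non-empty set of the form
\[
\{x \in \Delta^n : z_i \le x_i \le z_i + 1/K \text{ for all } i\},
\]
where the $z_i$ are non-negative multiples of $1/K$ with sum at most $1$. The
cells cover $\Delta^n$, and there are at most $(n+1)^K$ of them. If $x$ and
$x'$ lie in the same cell, then
\begin{equation}
\label{eq:cell}
\|x-x'\|_2^2 \le \|x-x'\|_\infty\,\|x-x'\|_1 \le 2/K \le \sigma^2 .
\end{equation}

\begin{lemma}
\label{lem:sample}
For every profile $(x^*,y^*)$ there are $K$-uniform strategies $\hat x,\hat y$
such that $\|\hat x - x^*\|_2 \le \sigma$, $\|\hat y - y^*\|_2 \le \sigma$,
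and, for both $D \in \{R,C\}$, the numbers $\hat x^TDy^*$, $x^{*T}D\hat y$ and
$\hat x^TD\hat y$ are within $\sigma$ of $x^{*T}Dy^*$.
\end{lemma}
\begin{proof}
Let $\hat x$ and $\hat y$ be the empirical distributions of $K$ samples from
$x^*$ and $K$ samples from $y^*$, all independent. Then
$\mathbb{E}\|\hat x - x^*\|_2^2 \le 1/K$, and likewise for $\hat y$. The three
numbers in the statement all have mean $x^{*T}Dy^*$. The first two are averages
of $K$ independent variables in $[0,1]$, so each has variance at most $1/(4K)$.
By conditioning on $\hat x$, the third has variance at most
$1/(4K) + 1/(4K)$. So the sum of all eight squared errors has expectation at
most $4/K = \sigma^2$, and for some outcome it is at most $\sigma^2$.
\end{proof}

As in~\cite{DFS}, we approximate best responses by uniform strategies. Let
$\tilde B_r(y)$ be the maximum of $T_r(x,y)$ over all $K$-uniform $x$, and
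define $\tilde B_c(x)$ in the same way. The \emph{estimated regrets} are
obtained by using $\tilde B_r,\tilde B_c$ in place of $B_r,B_c$.

\begin{lemma}
\label{lem:br}
We have $0 \le B_r - \tilde B_r \le \lambda\sigma$ and
$0 \le B_c - \tilde B_c \le \lambda\sigma$ everywhere.
\end{lemma}
\begin{proof}
Clearly $\tilde B_r \le B_r$. Let $x$ be a best response to $y$, and let
$\hat x$ be the empirical distribution of $K$ independent samples from $x$.
Then $\mathbb{E}\,\hat x^TRy = x^TRy$ and
$\mathbb{E}f_r(\hat x) \le f_r(x) + \lambda/\sqrt K$. So
$T_r(\hat x,y) \ge B_r(y) - \lambda\sigma$ for some outcome. The column player
is treated in the same way.
\end{proof}

Each of $\tilde B_r$ and $\tilde B_c$ is a maximum of at most $n^K$ affine
functions. So the minimisation steps of the following algorithm are linear
programs of size $n^{O(K)}$.

\begin{tcolorbox}[title={Algorithm 1. $\eps$-\Search{} on
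$\calp(\lambda,\rho)$ for $\eps = g(\rho)+\delta$}]
\begin{enumerate}
\item Let $K$ be the least perfect square with $(3\lambda+4)\sigma \le \delta$.
\item For all $K$-uniform strategies $\hat x,\hat y$ and all cells $Q, Q'$:
\begin{enumerate}
\item Find $x' \in Q$ that minimises $\tilde B_c(x')$ subject to\\
$x'^TD\hat y \ge \hat x^TD\hat y - 2\sigma$ for both $D \in \{R,C\}$.
\item Find $y' \in Q'$ that minimises $\tilde B_r(y')$ subject to\\
$\hat x^TDy' \ge \hat x^TD\hat y - 2\sigma$ for both $D \in \{R,C\}$.
\item If both programs are feasible, then for each
$\theta \in \{0, 1/K, \ldots, 1\}$ form
\[
x = \theta\hat x + (1-\theta)x', \qquad y = \theta\hat y + (1-\theta)y' .
\]
If both estimated regrets are at most $\eps - \lambda\sigma$, return $(x,y)$.
\end{enumerate}
\item Report that the game has no exact equilibrium.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}
\label{lem:candidate}
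If the game has an exact equilibrium, then one of the profiles described in
Step~2(c) has both regrets at most $g(\rho) + (2\lambda+4)\sigma$.
\end{lemma}
\begin{proof}
Let $(x^*,y^*)$ be an exact equilibrium. Take $\hat x,\hat y$ from
Lemma~\ref{lem:sample}, and cells $Q \ni x^*$ and $Q' \ni y^*$. Then $x^*$ and
$y^*$ are feasible in Steps~2(a) and~2(b). Put $\bar\rho = \min\{\rho,1\}$,
take $\theta^*$ from Lemma~\ref{lem:g}(a) for $\bar\rho$, and let $\theta$ be
$\theta^*$ rounded up to a multiple of $1/K$. These choices treat the players
alike, so it is enough to bound the regret of the row player. Write
$v = x^{*T}Ry^*$, so that $B_r(y^*) = v - f_r(x^*)$.

We first bound her best response value. Let $d = \min\{1, 1+\rho-v\}$. Payoffs
lie in $[0,1]$, so $B_r(\hat y) \le B_r(y^*) + 1$. Also
\[
B_r(\hat y) \le 1 - \min f_r \le 1 + \rho - f_r(x^*) = B_r(y^*) + 1+\rho-v .
\]
Hence $B_r(\hat y) \le B_r(y^*) + d$. The optimality of $y'$ and
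Lemma~\ref{lem:br} give $B_r(y') \le B_r(y^*) + \lambda\sigma$. Since $B_r$ is
convex,
\begin{equation}
\label{eq:upper}
B_r(y) \le v - f_r(x^*) + \theta d + \lambda\sigma .
\end{equation}

Next we bound her utility. Each of $\hat x^TR\hat y$, $\hat x^TRy'$ and
$x'^TR\hat y$ is at least $v - 3\sigma$, and $x'^TRy' \ge 0$. By
Lemma~\ref{lem:sample} and~\eqref{eq:cell}, both $\hat x$ and $x'$ are within
$L_2$ distance $\sigma$ of $x^*$, and so is $x$. Therefore
\begin{equation}
\label{eq:lower}
T_r(x,y) \ge \big(1-(1-\theta)^2\big)v - 3\sigma - f_r(x^*) - \lambda\sigma .
\end{equation}
Subtracting~\eqref{eq:lower} from~\eqref{eq:upper} gives
$\reg_r \le \theta d + (1-\theta)^2v + (2\lambda+3)\sigma$.

Finally, $\theta \ge \theta_0$ implies $\theta \ge (1-\theta)^2$. Using
$d \le 1$ and $d + v \le 1+\bar\rho$, we get
\begin{align*}
\theta d + (1-\theta)^2 v
 &= \big(\theta - (1-\theta)^2\big)d + (1-\theta)^2(d+v)\\
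 &\le \theta + \bar\rho(1-\theta)^2
 \;\le\; g(\rho) + 1/K \;\le\; g(\rho) + \sigma . \qedhere
\end{align*}
\end{proof}

By Lemma~\ref{lem:br}, any profile returned by Algorithm~1 is an
$\eps$-equilibrium. By the choice of $K$, the profile of
Lemma~\ref{lem:candidate} passes the test in Step~2(c), so Step~3 is reached
only if there is no exact equilibrium. This proves the following theorem.

\begin{theorem}
\label{thm:alg}
For all constants $\lambda \ge 0$, $\rho \in [0,\infty]$ and
$\delta \in (0,1)$, the problem $(g(\rho)+\delta)$-\Search{} on
$\calp(\lambda,\rho)$ can be solved in time $n^{O((1+\lambda)^2/\delta^2)}$
times a polynomial in the input length. In particular, $\eps$-\Search{} on
$\calp(\lambda)$ can be solved in polynomial time for every constant
$\eps > 3/4$.
\end{theorem}

\subsection{An approximation scheme for constant-sum games}

When the bimatrix game is constant-sum, the cells alone are enough.

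\begin{theorem}
\label{thm:zerosum}
For all constants $\lambda \ge 0$ and $\eps > 0$, the problem $\eps$-\Search{}
can be solved in polynomial time on the games in $\calp(\lambda)$ in which all
entries of $R+C$ are equal.
\end{theorem}
\begin{proof}
Choose $K$ with $5\lambda\sigma \le \eps$. For each pair of cells $Q,Q'$, let
$x$ minimise $\tilde B_c$ over $Q$ and let $y$ minimise $\tilde B_r$ over $Q'$.
Return $(x,y)$ if both estimated regrets are at most $\eps - \lambda\sigma$. If
no pair passes, report that there is no exact equilibrium. By
Lemma~\ref{lem:br}, a returned profile is an $\eps$-equilibrium.

If the entries of $R+C$ equal $\kappa$, then at every profile
\[
\reg_r + \reg_c = \big(B_c(x) + f_r(x)\big) + \big(B_r(y) + f_c(y)\big) - \kappa .
\]
This is zero at an exact equilibrium $(x^*,y^*)$. Take cells $Q \ni x^*$ and
$Q' \ni y^*$. By Lemma~\ref{lem:br} and~\eqref{eq:cell}, each bracket at the
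computed profile exceeds its value at $(x^*,y^*)$ by at most $2\lambda\sigma$.
Regrets are non-negative, so each is at most
$4\lambda\sigma \le \eps - \lambda\sigma$, and the pair passes.
\end{proof}

\section{Quasi-polynomial lower bounds for two-player games}
\label{sec:lower}

We now prove the matching lower bounds. We give a single construction, derive
one inequality for the regrets in it, and then apply that inequality with two
choices of parameters.

\subsection{Free games}

A \emph{free game} with $k$ questions and answer set $\Sigma$ is a $0/1$ matrix
$A$ whose rows and columns are indexed by $[k]\times\Sigma$. Its value is
\[
\val(A) = \max_{a,b\,:\,[k]\to\Sigma}\ \frac{1}{k^2}
\sum_{i,j \in [k]} A_{(i,a(i)),(j,b(j))} .
\]
Choosing the answers at random does not increase the value. We need hard free
games that have a small value and so few questions that all sets of questions
can be listed. The next lemma is a variant of birthday repetition~\cite{AIM},
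with fixed blocks of variables as in~\cite{BPR}. Appendix~\ref{app:free}
derives it from the PCP of Bafna, Minzer and Vyas~\cite{BMV}.

\begin{lemma}
\label{lem:free}
For every constant $\zeta \in (0,1)$ there are a constant $c_0$ and a
deterministic reduction with the following properties. Given a 3SAT formula of
size $N$, and writing $L = N(\log N)^{c_0}$, it runs in time $2^{O(\sqrt L)}$
and outputs a free game $A$ with $k = O(\sqrt L)$ and
$|\Sigma| = 2^{O(\sqrt L)}$. If the formula is satisfiable then $\val(A) = 1$,
and otherwise $\val(A) \le \zeta$.
\end{lemma}

Each penalty game that we build from $A$ has $n = O(k|\Sigma| + 4^k)
= 2^{O(\sqrt L)}$ strategies per player, and is built in time $2^{O(\sqrt L)}$.
An algorithm with running time $n^{O(\log n/(\log\log n)^{c_0+1})}$ takes time
$2^{O(N/\log N)}$ on it. So, to prove that $\eps$-\Gap{} is ETH-hard, it is
enough to show that the penalty game has an exact equilibrium when
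$\val(A) = 1$, and no $\eps$-equilibrium when $\val(A) \le \zeta$.

We will use a small rational constant $\eta > 0$ and take $\zeta = \eta^3$. A
set $S \subseteq [k]$ is \emph{small} if $|S| \le \eta k$. For a distribution
$\xi$ on $[k]\times\Sigma$, a question is \emph{heavy} if its probability under
$\xi$ exceeds $1/(\eta k)$. The heavy questions form a small set, and we call
their total probability the \emph{heavy mass} of $\xi$. The heavy part of a
strategy plays the role of the sample in Algorithm~1.

\begin{lemma}
\label{lem:heavy}
Suppose that $\val(A) \le \eta^3$. If the distributions $\xi$ and $\psi$ have
heavy masses $\alpha$ and $\beta$, then
$\xi^TA\psi \le 1 - (1-\alpha)(1-\beta) + \eta$.
\end{lemma}
\begin{proof}
Obtain $\xi'$ and $\psi'$ by setting the entries of heavy questions to zero.
The vector $\eta\xi'$ gives each question weight at most $1/k$. So it is
dominated by a distribution that gives each question weight exactly $1/k$,
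which corresponds to a random choice of answers. The same holds for
$\eta\psi'$. Hence $\eta^2\,\xi'^TA\psi' \le \val(A)$, and so
$\xi'^TA\psi' \le \eta$. The remaining pairs have total probability
$1-(1-\alpha)(1-\beta)$.
\end{proof}

\subsection{The construction}

We first define a win-lose game of constant size, the \emph{colour game}. Let
$\ell = \lceil 1/\eta\rceil$. A \emph{colour} consists of a hiding place in
$[\ell]$, a seeking place in $[\ell]$, and a coin in $\{0,1\}$. A player
\emph{finds} her opponent if her seeking place is the opponent's hiding place.
If exactly one player finds the other, that player wins. Otherwise the row
player wins if the coins agree, and the column player wins if they differ. The
winner gets $1$ and the loser gets $0$.

\begin{lemma}
\label{lem:colour}
The following hold for either player of the colour game.
\begin{enumerate}
\item[(a)] She can beat any given colour of the opponent.
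\item[(b)] Suppose that the opponent's colours carry non-negative weights with
sum $\gamma \le 1$, and that one weight is at least $t$. Then she has a colour
whose weighted payoff is at least $(\gamma + t - \eta)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(a), she seeks at the opponent's hiding place and picks the winning coin.
For~(b), she seeks at the hiding place of the colour with the largest weight,
and picks her own hiding place and coin uniformly at random. She then beats
each colour that she finds with probability $1 - 1/(2\ell)$, and each other
colour with probability $1/2 - 1/(2\ell)$. So her expected weighted payoff is
at least $(\gamma + t - \eta)/2$.
\end{proof}

The penalty game $G$ has rational parameters $\lambda,\rho,u,w,\eta$ that
satisfy
\[
0 < \eta < \rho \le \min\{1,\lambda\}, \qquad u,w \in [\rho,1], \qquad
u + w = 1+\rho .
\]
Each player has a \emph{main} strategy for every pair in $[k]\times\Sigma$. She
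also has a \emph{guard} $(S,c)$ for every small set $S$ and colour $c$. The
payoffs are as follows.
\begin{itemize}
\item If the players use main strategies $(i,a)$ and $(j,b)$, both get
$u\cdot A_{(i,a),(j,b)}$.
\item If a guard $(S,c)$ meets a main strategy with question $j$, then the
guard gets $1$ if $j \in S$, and $1-w$ otherwise. The main strategy gets $0$.
\item If two guards meet, they get the payoffs of the colour game.
\end{itemize}
Let $t(x)$ be the largest probability that $x$ gives to a single guard, and let
$\phi = \rho - \eta$ be the \emph{fee}. Both players have the penalty
\begin{equation}
\label{eq:penalty}
f(x) = \min\big\{\phi,\ \lambda(1 - t(x))\big\}.
\end{equation}
This is a minimum of affine functions, it takes values in $[0,\rho]$, and it is
$\lambda$-Lipschitz in $L_\infty$. So $G \in \calp(\lambda,\rho)$. A pure guard
has penalty zero.

Strategies that guess a set containing the opponent's choice go back to
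Alth\"ofer~\cite{Alt}, and were combined with free games in~\cite{BKW,DFSav}.
That a charge for randomising can destroy all equilibria was observed, for
example, by Halpern and Pass~\cite{HP}. Here the fee does two jobs. It makes a
pure guard almost as good as a perfect solution of the free game, so that heavy
mass turns directly into regret. It also stops the players from settling on a
mixture of guards.

\begin{lemma}
\label{lem:complete}
If $\val(A) = 1$, then $G$ has an exact equilibrium.
\end{lemma}
\begin{proof}
Let $a$ and $b$ attain value $1$. Let $x^*$ be uniform on the pairs $(i,a(i))$,
and let $y^*$ be uniform on the pairs $(j,b(j))$. Both utilities equal
$u - \phi$. Against $y^*$, a main strategy has payoff at most $u$, and a guard
has payoff at most $1 - w + \eta = u - \phi$. Suppose that $x$ puts total
probability $\gamma$ on guards. Its payoff is at most $u - \gamma\phi$. Its
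penalty is at least $(1-\gamma)\phi$, because $t(x) \le \gamma$ and
$\lambda \ge \phi$. So $T_r(x,y^*) \le u - \phi$. The column player is treated
in the same way.
\end{proof}

For the other direction, fix any profile $(x,y)$. Let $\gamma_r$ and $\gamma_c$
be the probabilities that the players use guards, and let
$\mu = (1-\gamma_r)(1-\gamma_c)$. Let $\xi$ and $\psi$ be $x$ and $y$
conditioned on main strategies, chosen arbitrarily if the condition has
probability zero. Let $\alpha$ and $\beta$ be their heavy masses.

Give each colour of a player a weight equal to the probability that she uses a
guard of that colour. Let $e_r$ be the row player's payoff in the colour game
under these two weight vectors. Let $b_r$ be the largest weighted payoff of a
single row colour against the column player's weights. Define $e_c$ and $b_c$
in the same way. Then
\begin{equation}
\label{eq:colour}
b_r \ge e_r, \qquad b_c \ge e_c, \qquad e_r + e_c = \gamma_r\gamma_c .
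\end{equation}

\begin{lemma}
\label{lem:key}
If $\val(A) \le \eta^3$, then every profile of $G$ satisfies
\begin{align*}
\reg_r &\ge f(x) + (b_r - e_r)
  + \mu\big(w\beta + u(1-\alpha)(1-\beta) - \rho\big) - \eta,\\
\reg_c &\ge f(y) + (b_c - e_c)
  + \mu\big(w\alpha + u(1-\alpha)(1-\beta) - \rho\big) - \eta .
\end{align*}
\end{lemma}
\begin{proof}
Let $q$ be the largest payoff of a guard against $\psi$. The heavy questions of
$\psi$ form a small set, so $q \ge 1 - w + w\beta$. The set and the colour of a
guard can be chosen separately, and a pure guard has no penalty. Hence
$B_r(y) \ge (1-\gamma_c)q + b_r$. On the other hand,
\[
T_r(x,y) \le \mu u\,\xi^TA\psi + \gamma_r(1-\gamma_c)q + e_r - f(x).
\]
So $\reg_r \ge f(x) + (b_r - e_r) + \mu(q - u\,\xi^TA\psi)$. By
Lemma~\ref{lem:heavy} and the identity $1 - w - u = -\rho$,
\[
q - u\,\xi^TA\psi \ge w\beta + u(1-\alpha)(1-\beta) - \rho - \eta .
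\]
This gives the first inequality, and the second is proved in the same way.
\end{proof}

\subsection{The threshold for $\lambda \ge 6$}

We first show that, when $\lambda = 6$, both players must pay the whole fee.

\begin{lemma}
\label{lem:fee}
Let $\lambda = 6$ and $\eps < \min\{\phi, 3/4\}$. Then every
$\eps$-equilibrium $(x,y)$ of $G$ has $f(x) = f(y) = \phi$.
\end{lemma}
\begin{proof}
Write $s_r = 1 - t(x)$ and $s_c = 1 - t(y)$. The argument uses only
Lemma~\ref{lem:colour}(a), so the players can be exchanged at each step.

Suppose that $f(x) < \phi$. Then $s_r < 1/6$. Against $x$, every main strategy
has payoff at most $s_r$, while some guard has payoff at least $1 - s_r$. So
the largest payoff against $x$ is attained by a pure guard, which has no
penalty. It follows that $f(y) \le \reg_c \le \eps < \phi$. Hence
$f(y) = 6s_c$ and $s_c \le \eps/6 < 1/8$. The same reasoning with the players
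exchanged gives $f(x) = 6s_r$ and $s_r < 1/8$.

One of the two players' most likely guards loses to the other. Say that the
column player's guard loses. Its payoff against $x$ is at most $s_r$, which is
at least $1 - 2s_r$ below the largest payoff. She uses it with probability
$1 - s_c$. By switching to the best pure guard she therefore gains at least
\[
(1-s_c)(1-2s_r) + 6s_c \ \ge\ 1 - 2s_r \ >\ 3/4 ,
\]
which is a contradiction.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{thm:main}
Let $\lambda \ge 6$ and $\rho \in (0,\infty]$ be constants.
\begin{enumerate}
\item For every constant $0 < \eps < \tau(\rho)$, both $\eps$-\Gap{} and
$\eps$-\Search{} are ETH-hard on $\calp(\lambda,\rho)$, even if the players
share a concave piecewise linear penalty.
\item For every constant $\eps > \tau(\rho)$, the problem $\eps$-\Gap{} can be
solved in polynomial time on $\calp(\lambda,\rho)$. The same holds for
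$\eps$-\Search{} if $\rho \ge (\sqrt5-1)/2$.
\end{enumerate}
In particular, under ETH both problems have threshold $3/4$ on
$\calp(\lambda)$.
\end{theorem}
\begin{proof}
Recall that $\tau(\rho) = \min\{\rho,g(\rho)\}$, and that this equals $g(\rho)$
when $\rho \ge (\sqrt5-1)/2$. So the second part follows from
Lemma~\ref{lem:exist} and Theorem~\ref{thm:alg}.

For the first part we may take $\lambda = 6$. Since $\tau$ is continuous, and
constant for $\rho \ge 1$, we may also decrease $\rho$ so that it is rational
and at most $1$. Choose a rational $\eta > 0$ with
$\eps < \tau(\rho) - 3\eta$. Take $u$ and $w$ from Lemma~\ref{lem:g}(b), and
move them by at most $\eta$ within $[\rho,1]$, keeping their sum fixed, so that
they are rational. Then
\begin{equation}
\label{eq:parabola}
w\theta + u(1-\theta)^2 \ge g(\rho) - \eta
\qquad\text{for all } \theta \in [0,1].
\end{equation}
Build $G$ with these parameters. If $\val(A) = 1$, then $G$ has an exact
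equilibrium by Lemma~\ref{lem:complete}.

Suppose that $\val(A) \le \eta^3$ and that $(x,y)$ is an $\eps$-equilibrium. By
Lemma~\ref{lem:fee}, both penalties equal $\rho - \eta$. Assume that
$\beta \ge \alpha$; otherwise we argue with the column player. Then
$(1-\alpha)(1-\beta) \ge (1-\beta)^2$. By Lemma~\ref{lem:key},
\eqref{eq:colour} and~\eqref{eq:parabola},
\begin{align*}
\reg_r &\ge \rho - \eta + \mu\big(g(\rho) - \eta - \rho\big) - \eta\\
 &\ge (1-\mu)\rho + \mu\,g(\rho) - 3\eta
 \ \ge\ \tau(\rho) - 3\eta \ >\ \eps .
\end{align*}
This is a contradiction, so $G$ has no $\eps$-equilibrium.
\end{proof}

\subsection{The threshold for $\lambda \le 1/2$}

When $\lambda$ is small, Lemma~\ref{lem:fee} is no longer available. We use
Lemma~\ref{lem:colour}(b) instead. Whatever a player saves by concentrating on
one guard reappears in the sum of the regrets, because her opponent can seek
that guard out.

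\begin{theorem}
\label{thm:small}
Let $0 < \lambda \le 1/2$ be a constant. Every game in $\calp(\lambda)$ has a
$\lambda$-equilibrium, and $\eps$-\Gap{} is ETH-hard on $\calp(\lambda)$ for
every constant $0 < \eps < \lambda$.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:exist}. For the second, we may decrease
$\lambda$ so that it is rational. Choose a rational $\eta > 0$ with
$\eps < \lambda - 3\eta$, and build $G$ with $\rho = u = \lambda$ and $w = 1$.
Lemma~\ref{lem:complete} covers the case $\val(A) = 1$.

Suppose that $\val(A) \le \eta^3$. Fix any profile $(x,y)$ and write
$t = t(x) + t(y)$. We add the two inequalities of Lemma~\ref{lem:key}, and
bound the three groups of terms. First, \eqref{eq:penalty} with
$\phi = \lambda - \eta$ gives
\[
f(x) + f(y) \ge 2\lambda - \lambda t - 2\eta .
\]
Second, Lemma~\ref{lem:colour}(b) and~\eqref{eq:colour} give
\[
(b_r - e_r) + (b_c - e_c)
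\ \ge\ \frac{\gamma_r+\gamma_c}{2} + \frac t2 - \eta - \gamma_r\gamma_c
\ \ge\ \frac t2 - \eta .
\]
Third, since $2\lambda \le 1$, the coefficient of $\mu$ is
\[
\alpha + \beta + 2\lambda(1-\alpha)(1-\beta) - 2\lambda
= (1-2\lambda)(\alpha+\beta) + 2\lambda\alpha\beta \ \ge\ 0 .
\]
Hence $\reg_r + \reg_c \ge 2\lambda + (1/2 - \lambda)t - 5\eta > 2\eps$, and
$(x,y)$ is not an $\eps$-equilibrium.
\end{proof}

\section{Penalty games with three players}
\label{sec:three}

A three-player penalty game is defined in the same way. Each player has at most
$n$ pure strategies, and her utility is her expected payoff, from a table with
entries in $[0,1]$, minus a penalty that depends on her own mixed strategy.

Errors above $1$ are easy to attain. By the sampling argument of
Lemma~\ref{lem:br}, a $K$-uniform strategy of least penalty is within
$\lambda\sigma$ of the minimum penalty. It therefore has regret at most
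$1 + \lambda\sigma$, whatever the others play. We show that the constant $1$ is
optimal. The reason is that a third player can watch the heavy questions of
both other players at once.

\begin{theorem}
\label{thm:three}
For every constant $0 < \eps < 1$ there is a $\lambda = O(1/(1-\eps))$ such
that $\eps$-\Gap{} is ETH-hard for three-player penalty games whose penalties
are $\lambda$-Lipschitz in $L_\infty$.
\end{theorem}
\begin{proof}
Choose a rational $\eta$ with $(1-\eps)/6 \le \eta < (1-\eps)/5$, and take $A$
from Lemma~\ref{lem:free} with $\zeta = \eta^3$. There are two \emph{provers}
and a \emph{referee}. Each prover has the main strategies $[k]\times\Sigma$ and
two guards, heads and tails. The referee has a single main strategy, and a
guard $(S,S')$ for every pair of small sets. All three have the
penalty~\eqref{eq:penalty}, with $\phi = 1-2\eta$ and $\lambda = 1/\eta$. The
payoffs are as follows.
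\begin{itemize}
\item The referee gets $0$ unless the provers use main strategies $(i,a)$ and
$(j,b)$. In that case her main strategy gets $A_{(i,a),(j,b)}$. Her guard
$(S,S')$ gets $1$ if $i \in S$ or $j \in S'$, and $0$ otherwise.
\item If the referee uses her main strategy, then a prover gets $1$ for a main
strategy and $0$ for a guard.
\item If the referee uses a guard, then a prover gets $0$ for a main strategy.
A prover's guard gets $1$ against a main strategy of the other prover. If both
provers use guards, they play matching pennies with payoffs $0$ and $1$.
\end{itemize}

Suppose that $\val(A) = 1$. Let the provers play $x^*$ and $y^*$ from
Lemma~\ref{lem:complete}, and let the referee use her main strategy. Every
player has utility $1-\phi$, and every guard has payoff at most
$2\eta = 1-\phi$. A deviation that puts probability $\gamma$ on guards has
payoff at most $1 - \gamma\phi$ and penalty at least $(1-\gamma)\phi$. So this
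profile is an exact equilibrium.

Now suppose that $\val(A) \le \eta^3$, and consider an $\eps$-equilibrium.
Define $\mu$, $\alpha$ and $\beta$ from the provers' strategies as in
Section~\ref{sec:lower}. The referee's guard made of the two sets of heavy
questions has payoff $\mu(1-(1-\alpha)(1-\beta))$. By Lemma~\ref{lem:heavy},
her main strategy exceeds this by at most $\eta$. So her best pure guard is
within $\eta$ of her largest payoff, and her penalty is at most
$\eps + \eta < \phi$. By~\eqref{eq:penalty}, she uses a single guard with
probability more than $1-\eta$.

A prover's main strategies therefore have payoff less than $\eta$. The payoffs
of her two guards sum to more than $1-\eta$, so one of them exceeds
$(1-\eta)/2 > \eta$. Her largest payoff is thus attained by a pure guard, and
her penalty is at most $\eps < \phi$. So each prover also uses a single guard
with probability more than $1-\eta$.

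One prover loses the game of matching pennies between these two guards, and her
utility is less than $3\eta$. Her other guard gives her utility more than
$1-2\eta$. Her regret exceeds $1 - 5\eta > \eps$, which is a contradiction.
\end{proof}

The theorem extends to any constant number of players greater than three, by
adding players who have a single strategy.

\section{Conclusions}

For two-player penalty games with a constant Lipschitz bound $\lambda \ge 6$,
the quasi-polynomial algorithm of~\cite{DFS} can be replaced by a polynomial
one when $\eps > 3/4$, and under ETH it cannot be when $\eps < 3/4$. Under the
same hypothesis we found the threshold of \Gap{} for every range $\rho$ when
$\lambda \ge 6$, and for every $\lambda \le 1/2$.

Some cases remain. We make no claim about $\eps = 3/4$ itself. For
$1/2 < \lambda < 6$, our results give hardness below $1/2$ and an algorithm
above $3/4$, and the truth may depend on the norm. For \Search{} with
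$\lambda \le 1/2$, or with $\rho < (\sqrt5-1)/2$, our bounds do not match.
Closing that gap for arbitrarily weak penalties appears to be tied to the same
question for bimatrix games.

Finally, all of our lower bounds use non-convex penalties. With convex
penalties, such as those of the distance biased games in~\cite{DFS}, an
equilibrium always exists and \Gap{} is trivial. Lower bounds for those games
would need a different kind of reduction.

\appendix

\section{Proof of Lemma~\ref{lem:free}}
\label{app:free}

A \emph{label cover} instance is a bipartite graph in which each edge carries a
constraint on the labels of its two endpoints. Its value is the largest
fraction of edges that one labelling satisfies. We use the following theorem.
We do not need the graph to be regular or simple.

\begin{theorem}[{\cite[Theorem 1.2]{BMV}}]
For every $\delta > 0$ there are a constant $c_0$ and a polynomial-time
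reduction from 3SAT formulas of size $N$ to label cover instances of size at
most $N(\log N)^{c_0}$, with alphabet size bounded in terms of $\delta$.
Satisfiable formulas give value $1$, and unsatisfiable formulas give value at
most $\delta$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Apply the theorem with $\delta = \zeta/2$ and delete isolated vertices. Let $E$
be the set of edges and $m = |E|$. By repeating every edge the same constant
number of times, we may assume that $\zeta\sqrt m \ge 10$ and $m = O(L)$. Call
the sides of the graph $1$ and $2$, and write $e_s$ for the endpoint of edge
$e$ on side $s$. Let $k$ be the power of two with
$\zeta\sqrt m/10 < k \le \zeta\sqrt m/5$.

\emph{The game.} Given maps $h_1,h_2 : E \to [k]$, let
$V_{s,i} = \{e_s : h_s(e) = i\}$. On side $s$, an answer to question $i$ is a
labelling of $V_{s,i}$. A pair of answers to questions $i$ and $j$ has entry
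$1$ in $A$ if it satisfies every edge between $V_{1,i}$ and $V_{2,j}$, and
entry $0$ otherwise. By duplicating answers we give all questions a common
answer set $\Sigma$. A labelling that satisfies every edge gives $\val(A) = 1$.

\emph{Choosing the maps.} For a vertex $z$ on side $s$, let $P_z \in \Delta^k$
be the distribution of $h_s(e)$, where $e$ is a uniformly random edge at $z$.
Let $U$ be the uniform distribution on $[k]^2$, and let
\[
\pi = \frac1m\sum_{e \in E} P_{e_1}\otimes P_{e_2}.
\]
Draw $h_1$ and $h_2$ independently from a standard pairwise independent family
of size polynomial in $m$. For vertices $z, z'$ on the same side,
\[
\mathbb{E}\langle P_z,P_{z'}\rangle
\le \frac1k + \frac{\mathbf{1}[z = z']}{\deg z}.
\]
Therefore
\begin{align*}
\mathbb{E}\|\pi\|_2^2
&\le \frac{1}{m^2}\sum_{e,e' \in E}
\Big(\frac1k + \frac{\mathbf{1}[e_1 = e'_1]}{\deg e_1}\Big)
\Big(\frac1k + \frac{\mathbf{1}[e_2 = e'_2]}{\deg e_2}\Big)
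\ \le\ \frac{1}{k^2} + \frac{2}{km} + \frac1m ,
\end{align*}
where we used $\sum_{e,e'}\mathbf{1}[e_s = e'_s]/\deg e_s = m$ for each side
$s$. Since $\|\pi - U\|_2^2 = \|\pi\|_2^2 - 1/k^2$, we get
$\mathbb{E}\|\pi - U\|_2^2 \le 3/m$. Pairwise independence also shows that each
$|h_s^{-1}(i)|$ has mean $m/k$ and variance at most $m/k$. So the quantity
\[
Z = m\|\pi - U\|_2^2
 + \frac1m\sum_{s=1}^{2}\sum_{i=1}^{k}\Big(|h_s^{-1}(i)| - \frac mk\Big)^2
\]
has expectation at most $5$. By trying all pairs from the family, we find in
polynomial time maps $h_1,h_2$ with $Z \le 5$.

For these maps, $|V_{s,i}| \le m/k + \sqrt{5m} = O(\sqrt m)$. This gives the
stated bounds on $|\Sigma|$ and on the running time. Moreover, by the
Cauchy--Schwarz inequality, every $W \subseteq [k]^2$ satisfies
\begin{equation}
\label{eq:disc}
|\pi(W) - U(W)| \le k\sqrt{5/m} \le \zeta/\sqrt5 < \zeta/2 .
\end{equation}

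\emph{Soundness.} Fix optimal answers for $A$, and let $W$ be the set of
question pairs on which they get $1$, so that $\val(A) = U(W)$. Label the graph
at random as follows. Each vertex $z$, on side $s$ say, independently draws a
question $i$ from $P_z$. Then $z \in V_{s,i}$, and $z$ takes the label given to
it by the answer to $i$. An edge $e$ is satisfied whenever its endpoints draw a
pair in $W$, which happens with probability $(P_{e_1}\otimes P_{e_2})(W)$. So
the label cover instance has value at least $\pi(W)$. If the formula is
unsatisfiable, then $\pi(W) \le \zeta/2$, and~\eqref{eq:disc} gives
$\val(A) \le \zeta$.
\end{proof}

\end{document}
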